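\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,url}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\cu}{\mathcal{U}}
\newcommand{\round}[1]{\lfloor #1 \rceil}
\newcommand{\live}{\mathrm{live}}
\newcommand{\clean}{\mathrm{clean}}
\newcommand{\match}{\mathrm{match}}
\DeclareMathOperator{\poly}{poly}

\title{From Circular-Secure Learning with Rounding\\ to Hardness of Learning Monotone DNFs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Daniely and Vardi showed that DNF formulas are hard to learn when the input bits are i.i.d.\ and strongly biased. Their formulas use negations only to recognize malformed inputs. We ask whether hardness on such a distribution needs negations at all, and show that it does not: \emph{monotone} DNF formulas are hard to learn on an i.i.d.\ Bernoulli distribution, even improperly.

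We assume that learning with rounding is subexponentially hard, also when affine functions of the key are added before rounding. To our knowledge, this is the first cryptographic hardness result for monotone DNFs on any product distribution. The known lower bound for this class applies only to statistical-query algorithms.
\end{abstract}

\section{Introduction}

In distribution-free PAC learning, negations do not affect the difficulty of learning DNF formulas, since a negated variable can be replaced by a new one \cite{KLPV87}. This reduction makes the variables dependent, and so it says nothing about product distributions. There, monotonicity is a real help to the learner. For example, every influential variable of a monotone function is correlated with the label.

Daniely and Vardi \cite{DV21} proved, assuming local pseudorandom generators (PRGs), that DNFs are hard to learn on a distribution whose components are i.i.d.\ and are rarely $0$. Their formulas are almost monotone. The input is divided into slices, and a slice with a single zero names a coordinate of the secret seed. All terms that depend on the seed are monotone. Negations appear only in a fixed formula that accepts malformed inputs, such as those with two zeros in one slice. It is natural to ask:
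\begin{quote}
\emph{On the Bernoulli distributions of \cite{DV21}, does the hardness survive without negations?}
\end{quote}
One cannot simply delete the non-monotone terms. If a slice has two zeros, then a secret term can hold only when the two seed bits that they name are equal. Such inputs are common, and they reveal the seed.

We give a positive answer, under a different assumption. Our formula also leaks on inputs with extra zeros, but it contains further monotone terms that cancel the leak exactly. Below we discuss the result and related work.

\paragraph{Algorithms for monotone DNFs.}
With membership queries, monotone DNFs are efficiently learnable on every distribution \cite{Val84,Ang88}. From random examples, Servedio \cite{Ser04} learns monotone DNFs with $N$ variables and $2^{O(\sqrt{\log N})}$ terms in polynomial time, to constant accuracy, on product distributions of bounded bias. O'Donnell and Servedio \cite{OS07} do the same for monotone functions with polynomial-size decision trees on the uniform distribution. Our result rules out an efficient algorithm for monotone DNFs that works on all product distributions.

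\paragraph{Lower bounds for monotone classes.}
Dachman-Soled et al.\ \cite{DLMSWW09} proved cryptographic hardness of learning monotone circuits on the uniform distribution, including circuits of large constant depth. Feldman, Lee and Servedio \cite{FLS11} gave a statistical-query (SQ) lower bound for monotone formulas of depth $3$. The closest result to ours is due to Foroughmand-Araabi and Goliaei \cite{FG26}, who recently proved a superpolynomial SQ lower bound for monotone DNFs on the uniform distribution. Their bound is unconditional, but it restricts the learner. Ours is conditional and is for a biased distribution, but it holds for every algorithm. Hardness results for juntas, such as the recent one of Vardi \cite{Var26}, do not carry over to the monotone case, since on a product distribution the influential variables of a monotone function are easy to find.

\paragraph{The assumption.}
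Learning with rounding (LWR) was introduced in \cite{BPR12}, and was used for hardness of learning in \cite{CGKM22}. We need it to be subexponentially hard, and to remain so for affine key-dependent messages. The latter requirement is a form of circular security. We do not know how to derive it from plain LWR, nor how to base our result on local PRGs. Cryptographic hardness on the \emph{uniform} distribution also remains open.

\paragraph{A summary of the contribution.}
\begin{itemize}
\item Hardness of learning monotone DNFs with $N^\epsilon$ terms on an i.i.d.\ Bernoulli distribution, with a quasi-polynomial lower bound on the running time. The same holds for monotone CNFs.
\item An unconditional construction of keyed monotone DNFs whose labeled examples can be generated from LWR queries, without knowing the key.
\end{itemize}

Section~\ref{sec:prelim} contains the definitions and the assumption, and Section~\ref{sec:results} contains the results. Section~\ref{sec:technique} is an informal overview. The full proofs are in the appendix.

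\section{Preliminaries}
\label{sec:prelim}

\subsection{Notations}

Logarithms are in base $2$, $[m]=\{1,\ldots,m\}$, and $\one[\cdot]$ is the indicator function. The modulus $q$ is always a power of two. For $x\in\Z_q$, the bit $\round{x}$ is the most significant bit of $x$, and vectors are rounded componentwise. Thus, adding $q/2$ flips $\round{x}$.

We use the following standard facts about a subgroup $U\leq \Z_q^m$. It is generated by at most $\min(m,\log|U|)$ elements. It has exactly $|U|$ homomorphisms to $\Z_q$, and each of them extends to $\Z_q^m$. Each coset of $U$ is the common zero set of some affine forms. Finally, there is a chain of subgroups from $\Z_q^m$ down to $U$ in which every step has index $2$.

\subsection{Learning with rounding}

For a dimension $D$, let $q$ be the least power of two with $q\geq D$. A \emph{key} is a matrix $S\in\Z_q^{r\times D}$. A \emph{query} is an affine map $\Phi:\Z_q^{r\times D}\to\Z_q^r$. The \emph{real oracle} draws a fresh uniform $\ba\in\Z_q^D$ and answers
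\[
\big(\ba,\ \round{S\ba+\Phi(S)}\big)~.
\]
The \emph{ideal oracle} answers with a fresh uniform element of $\Z_q^D\times\{0,1\}^r$.

\begin{assumption}
\label{ass:lwr}
Let $r=r(D)\leq D^{0.9}$. Consider a probabilistic algorithm that runs in time $2^{D^{0.99}}$ and fixes all of its queries before it sees any answer. For all sufficiently large $D$, its advantage in distinguishing the real oracle, with a uniformly random key, from the ideal oracle is at most $\frac13$.
\end{assumption}

With $\Phi=0$ this is LWR with $r$ independent keys, for which the best known attacks take time $2^{\Omega(D)}$. Security for key-dependent messages was defined in \cite{BRS02}, and affine messages are its basic case \cite{BHHO08,ACPS09}. As observed in \cite{ACPS09}, queries of the form $\Phi(S)=S\mathbf{w}$ add no power, because they can be simulated by shifting $\ba$. For $r=1$ every linear query has this form. What we assume beyond LWR is essentially that queries may also mix the rows of $S$. We have not seen this exact assumption in the literature, and we know of no attack that benefits from such queries.

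\begin{remark}
The queries do not help statistical tests. Fix $\Phi$ and $g:\Z_q^D\times\{0,1\}^r\to[-1,1]$, and expand $g(\ba,\round{\mathbf{x}})=\sum_{\xi\in\Z_q^r}g_\xi(\ba)e^{2\pi i\,\xi^\top \mathbf{x}/q}$. The term $\xi=0$ gives the mean of $g$ under the ideal oracle. Under the real oracle, a term with $\xi\neq0$ has mean of absolute value $|\widehat{g_\xi}(-S^\top\xi)|$, since $\Phi(S)$ contributes only a phase. The vector $S^\top\xi$ takes each value with probability at most $2^{-D}$. By Parseval's identity, the two means differ by at most $q^r2^{-D/2}=2^{-\Omega(D)}$ in expectation over $S$.
\end{remark}

\subsection{PAC learning}

A \emph{monotone DNF} is a disjunction of terms, each of which is a conjunction of unnegated variables. We allow the constants $0$ and $1$. An algorithm \emph{learns} a class on a distribution $\cd$ over $\{0,1\}^N$ to error $\eta$ if, for every $f$ in the class, given independent examples $(\bz,f(\bz))$ with $\bz\sim\cd$, it returns with probability at least $\frac34$ a hypothesis $h$ with $\Pr_{\cd}[h(\bz)\neq f(\bz)]\leq\eta$. The hypothesis need not belong to the class. A bound on the running time also bounds the time needed to evaluate $h$. The algorithm is \emph{efficient} if its running time is $\poly(N,1/\eta)$.

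\section{Results}
\label{sec:results}

\subsection{Monotone DNFs and CNFs}

Our main theorem is the monotone counterpart of the distribution-specific part of \cite[Theorem~3.1]{DV21} (see proof in Appendix~\ref{app:main}).

\begin{theorem}
\label{thm:main}
Under Assumption~\ref{ass:lwr}, for every constant $\epsilon\in(0,1]$ there is $p(N)=N^{-\Theta(\epsilon)}$ for which the following holds. No efficient algorithm learns monotone DNFs with $N$ variables and $N^\epsilon$ terms, on the distribution where each component is independently $0$ with probability $p(N)$. Moreover, no algorithm learns them to error $1/N$ in time $N^{(\log N)^{0.02}}$.
\end{theorem}

Thus, the membership queries in \cite{Val84,Ang88} are necessary even for a known product distribution. Complementing all inputs and the output turns a monotone DNF into a monotone CNF, which gives the following.

\begin{corollary}
Under Assumption~\ref{ass:lwr}, the conclusion of Theorem~\ref{thm:main} holds also for monotone CNFs with $N^\epsilon$ clauses, on the distribution where each component is independently $1$ with probability $p(N)$.
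\end{corollary}

\subsection{Generating examples without the key}

Theorem~\ref{thm:main} follows from an unconditional statement (see proof in Appendix~\ref{app:sampler}).

\begin{theorem}
\label{thm:sampler}
Let $k$ be a large integer, $D=k^{22}$ and $n=q^{k^{21}}$. There are $r\leq D^{0.9}$ and $N_0\leq n^2$ for which the following holds. Let $\cd$ be the distribution on $\{0,1\}^{N_0}$ where each component is independently $0$ with probability $k^4/n$. After a random setup that takes time $\poly(n)$ and succeeds with probability $1-o(1)$, we have a monotone DNF $f_S$ with at most $n^7$ terms for every key $S\in\Z_q^{r\times D}$, and a sampler that runs in time $\poly(n)$ and makes non-adaptive queries, such that:
\begin{enumerate}
\item With the real oracle, if $S:\Z_q^D\to\Z_q^r$ is onto, then the sampler's output is within statistical distance $2^{-D}$ of $(\bz,f_S(\bz))$, where $\bz\sim\cd$.
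\item With the ideal oracle, the output $(\bz,\ell)$ satisfies $\Pr[h(\bz)\neq\ell]\geq n^{-2}$ for every function $h$.
\end{enumerate}
\end{theorem}

\section{The technique}
\label{sec:technique}

\subsection{Hidden coins}

As in \cite{DV21}, the position of a zero in a slice encodes a value, and a monotone term can require that all zeros of the slice lie in a given set. Our positions are vectors over $\Z_q$. A \emph{block} of $k$ slices, each with one zero, encodes a vector $\ba$. By enumerating the contribution of each slice to $S\ba$, a monotone DNF can read the pseudorandom string $\round{S\ba}$. We call this string the \emph{coin} of the block. The formula uses the coin to pick a smaller monotone DNF from a table, and evaluates it. So the block behaves like a mixture of monotone DNFs, where the choice is hidden from the learner.

If a slice has several zeros, then the coin can be read only when $S$ annihilates their differences. Whether this happens depends on the key. This is the leak.

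\subsection{Canceling the leak}

We first make the leak small. Part of the coin selects one of $R$ hash functions for each slice, and the terms require all zeros of the slice to collide. This costs nothing when there is one zero. When there are more, it holds for only about a $1/R$ fraction of the coins.

We then cancel it. The input has many blocks, and each block with extra zeros is matched to a well-formed partner. The partner accepts slightly more often exactly when the coin of the first block is unreadable. This correction is not monotone. However, the average of a list of monotone DNFs remains a mixture of small monotone DNFs after we add to it any polynomial in these DNFs whose coefficients have a small sum. The average must not leak by itself, so we complete the list in such a way that its sum does not depend on the key. The completed list has $R^{o(1)}$ members, which leaves room for a correction of size about $1/R$.

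\subsection{The reduction}

After these steps, the probability of each label, given the differences between zeros, does not depend on the key. The sampler can therefore draw the label first, and then produce coins that are consistent with it. Which coins are consistent does depend on the key, but only through affine conditions.

Affine queries let us set a bit of a coin to a chosen value if the key satisfies an affine condition, and leave it uniform otherwise. This is the idea of conditional disclosure of secrets \cite{GIKM00,AIR01}. We show that the distribution of the coins given either label is an exact mixture of such rules. The final step, in which a learner is turned into a distinguisher by testing its hypothesis, is as in \cite{DV21}.

\appendix

\section{Proofs}

Throughout, $k$ is sufficiently large and asymptotic notation refers to $k\to\infty$. Note that $\log q=O(\log k)$.

\subsection{Proof of Theorem~\ref{thm:main}}
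\label{app:main}

Apply Theorem~\ref{thm:sampler}. Let $N=\lceil n^{7/\epsilon}\rceil$ and $p(N)=k^4/n$. For input lengths that are not of this form, let $p(N)=N^{-\epsilon/7}$. Pad each example to length $N$ with independent Bernoulli components. Then $f_S$ is a monotone DNF with at most $N^\epsilon$ terms.

Suppose that an algorithm learns this class to error $1/N$ in time $N^{(\log N)^{0.02}}\leq 2^{k^{21.5}}$. The distinguisher performs the setup and uses the sampler to generate $2^{k^{21.5}}$ training examples and $n^5$ test examples. It runs the learner on the training examples, enforcing the time bound. It accepts if the hypothesis errs on at most a $\frac12n^{-2}$ fraction of the test examples. The queries are non-adaptive, and the running time is $2^{O(k^{21.5})}\leq 2^{D^{0.99}}$.

Consider the real oracle. The key is onto iff it has rank $r$ modulo $2$, which fails with probability at most $2^{r-D}$. The examples are then jointly within statistical distance $o(1)$ of true examples. So with probability $\frac34-o(1)$ the hypothesis has error at most $1/N\leq n^{-7}$, and by Hoeffding's inequality the distinguisher accepts with probability at least $\frac34-o(1)$.

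With the ideal oracle, the test examples are independent of each other and of the hypothesis. Each is misclassified with probability at least $n^{-2}$, so the distinguisher accepts with probability $o(1)$. This contradicts Assumption~\ref{ass:lwr}. \qed

\subsection{Proof of Theorem~\ref{thm:sampler}}
\label{app:sampler}

We use the following parameters:
\begin{gather*}
d=k^{21},\quad D=kd,\quad n=q^d,\quad \lambda=k^4,\quad \mu=k^{24},\quad T=4k^4,\quad t=T\log q,\\
R=2^{k^{18}},\quad v=2\lceil 50\log k\rceil,\quad \theta=2^{-v}\leq k^{-100},\quad w=\theta^2,\quad r=v+3k\log R~.
\end{gather*}
Thus $r=O(k^{19})\leq D^{0.9}$ and $rt\leq\mu/2$.

\subsubsection{The input}

A \emph{slice} consists of $n$ variables indexed by $\Z_q^d$, each of which is $0$ with probability $\lambda/n$. Let $p_0$ and $p_1$ be the probabilities that a slice has no zero and exactly one zero. Then $\lambda':=p_1/p_0\in[\lambda,2\lambda]$ and $p_0\geq e^{-2\lambda}$. A \emph{block} consists of $k$ slices. The input consists of $L=\lceil\mu/p_1^k\rceil=2^{O(k^5)}$ \emph{main} blocks and $L$ \emph{helper} blocks, in a fixed order. It has $N_0=2Lkn\leq n^2$ variables.

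Consider one block. Let $Z_j\subseteq\Z_q^d$ be the set of zeros of its $j$-th slice. Let $W_j$ be the subgroup generated by the differences of elements of $Z_j$, so that $W_j=0$ iff $|Z_j|\leq1$. The \emph{difference group} of the block is $W=W_1\times\cdots\times W_k\leq\Z_q^D$. We write $W^b$ for the difference group of block $b$.

For a subgroup $U\leq\Z_q^d$, we have $W_j\subseteq U$ iff all variables outside some coset of $U$ equal $1$. This is a monotone DNF with one term for each coset. Taking a conjunction over the slices, we get:
\begin{equation}
\label{eq:dnf}
\text{if $U\leq\Z_q^D$ has index $M$, then $\one[W\subseteq U]$ is a monotone DNF with at most $M^k$ terms.}
\end{equation}

The setup draws two families of uniformly random homomorphisms:
\begin{align*}
&\varphi_1,\ldots,\varphi_R:\Z_q^d\to\Z_q^{e}, && e=3\log R,\\
&\psi_1,\ldots,\psi_J:\Z_q^D\to\Z_q^{e'}, && e'=k^9,\quad J=4k^{13}.
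\end{align*}
Let $i_0=k^3\log q$, so that $R^{i_0}=n$. A fixed nonzero vector lies in $\ker\varphi_\rho$ with probability at most $2^{-e}=R^{-3}$. Hence it lies in $i_0$ of these kernels with probability at most $R^{-2i_0}=n^{-2}$. Also, each $\varphi_\rho$ fails to be onto with probability at most $2^{e-d}$. So with probability $1-o(1)$, all $\varphi_\rho$ are onto and every nonzero vector lies in fewer than $i_0$ kernels. We assume this from now on.

Let $I_j=|\{\rho:\varphi_\rho(W_j)=0\}|$. Then $I_j=R$ if $W_j=0$, and $I_j<i_0$ otherwise. Define
\[
\kappa=\prod_{j\in[k]}\frac{I_j}{R}~.
\]
The block is \emph{live} if $\kappa>0$, \emph{clean} if $W=0$, and \emph{crowded} if it is live but not clean. A clean block has $\kappa=1$, and a crowded block has $\kappa\leq i_0/R$. We write $\live$ and $\clean$ for the indicators. For $i\leq i_0$, the function $\one[I_j\geq i]$ is a monotone DNF with at most $R^{i}n\leq n^2$ terms. The function $\live$ is a monotone DNF with at most $(Rq^e)^k\leq n$ terms.

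An input is \emph{wild} if some live block has a slice with no zeros. It is \emph{good} if it is not wild and the following hold:
\begin{itemize}
\item[(G1)] The number of clean main blocks and the number of clean helper blocks are both in $[\mu/2,2\mu]$.
\item[(G2)] The sum of $|Z_j|-1$ over all slices of all live blocks is at most $T$.
\item[(G3)] For every live block $b$, some $\psi_\iota$ is injective on $W^b$.
\end{itemize}
By (G2), a good input has at most $T$ crowded blocks, and $\prod_{b\text{ live}}|W^b|\leq q^T=2^t$.

\begin{lemma}
\label{lem:good}
With probability $1-o(1)$ over the setup, $\Pr_\cd[\text{not wild}]\geq 1/n$ and $\Pr_\cd[\text{neither wild nor good}]\leq2^{-D-1}$.
\end{lemma}
\begin{proof}
Let $s\geq1$. At most $Rn(nq^{-e})^s$ sets of size $1+s$ lie in a coset of some $\ker\varphi_\rho$. Therefore,
\begin{equation}
\label{eq:surplus}
\Pr\big[\,|Z_j|=1+s\text{ and }I_j>0\,\big]\leq p_1R(\lambda'q^{-e})^s\leq p_1R^{-s}~.
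\end{equation}
In particular, $\Pr[I_j>0]\leq p_1(1+2/\lambda)$. So a block is live and has a slice without zeros with probability at most $(k/\lambda)p_1^k(1+2/\lambda)^k\leq2k^{-3}p_1^k$. The blocks are independent, and hence
\[
\Pr[\text{not wild}]\geq\exp(-O(\mu/k^3))=\exp(-O(d))\geq1/n~.
\]

The number of blocks of each kind with exactly one zero in every slice is binomial, with mean in $[\mu,\mu+1]$. By the Chernoff bound, an input is not wild and violates (G1) with probability $\exp(-\Omega(\mu))\leq2^{-2D}$.

Let $X$ be the sum in (G2), taken over the live blocks in which every slice has a zero. By \eqref{eq:surplus},
\[
\E R^{X/2}\leq\Big(1+p_1^k\big((1+2R^{-1/2})^k-1\big)\Big)^{2L}\leq2~.
\]
Hence $\Pr[X>T]\leq2R^{-T/2}=2\cdot2^{-2D}$.

Finally, fix a group of order at most $2^t$. The probability that no $\psi_\iota$ is injective on it is at most $2^{(t-e')J}\leq2^{-2D}$. So the probability that a non-wild input satisfies (G2) but not (G3) is at most $T2^{-2D}$ on average over the $\psi_\iota$. Markov's inequality completes the proof.
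\end{proof}

\subsubsection{Completing the leak to a constant}

Consider one block, and view the rows $s_1,\ldots,s_r$ of $S$ as linear forms on $\Z_q^D$. For a sequence $g=(g_1,\ldots,g_i)$ of $i\leq r$ linear forms, let
\[
\Lambda_g=\one\big[\,s_l=g_l\text{ on }W\text{ for all }l\in[i]\,\big]~.
\]
By \eqref{eq:dnf}, for every $S$ this is a monotone DNF with at most $q^{rk}\leq n$ terms. A \emph{test} $(P,g)$ is the function $P\vee(\live\wedge\Lambda_g)$. Here $P$ is a monotone DNF with at most $n$ terms whose value is determined by $W$, and neither $P$ nor $g$ depends on $S$. The leak of the block is the test
\[
\sigma=\live\wedge\one[SW=0]~.
\]

\begin{lemma}
\label{lem:complete}
There is a list of $R^{o(1)}$ tests that contains $\sigma$, and whose sum, on every good input, does not depend on $S$.
\end{lemma}
\begin{proof}
If the block is not live then no test depends on $S$. So assume that it is live. Then $|W|\leq2^t$, and the set $I^*$ of indices $\iota$ such that $\psi_\iota$ is injective on $W$ is not empty. We build lists $\mathcal{T}_0\subseteq\cdots\subseteq\mathcal{T}_t$, such that the sum of $\mathcal{T}_\tau$ does not depend on $S$ whenever $|W|\leq2^\tau$. The list $\mathcal{T}_0$ consists of $\sigma$, which equals $1$ when $W=0$.

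Let $\tau\geq1$. Take a test $(P,g)\in\mathcal{T}_{\tau-1}$ with $g=(g_1,\ldots,g_i)$, a nonempty set $I\subseteq[J]$, and a subgroup $U\leq\Z_q^{e'}$ of order $2^\tau$. Let $\psi=\psi_{\min I}$ and
\[
P'=P\ \vee\ \one[U\not\subseteq\psi(W)]\ \vee\ \bigvee_{\iota\in I}\one\big[\,|\psi_\iota(W)|<2^\tau\big]~.
\]
For each such choice we add the following tests.
\begin{itemize}
\item If $|I|$ is even, we add $(P',g)$.
\item If $|I|$ is odd, we add $\big(P',(g_1,\ldots,g_{l-1},\,g_l+\chi\circ\psi)\big)$ for every $l\in[i]$ and every nonzero homomorphism $\chi:U\to\Z_q$. Each $\chi$ is extended to $\Z_q^{e'}$ in one fixed way.
\end{itemize}

If $|W|<2^\tau$ then all new tests equal $1$, and the claim follows by induction. Let $|W|=2^\tau$. We show that each $(P,g)$, together with the tests derived from it, has a sum that does not depend on $S$. This is clear if $P=1$, so let $P=0$. Then $P'=0$ iff $I\subseteq I^*$ and $U=\psi(W)$, and the tests with $P'=1$ are constant.

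Suppose that $P'=0$. If $|I|$ is even then the new test equals $\Lambda_g$. If $|I|$ is odd then $\chi\circ\psi$ runs once through the nonzero homomorphisms $W\to\Z_q$. The test indexed by $(l,\chi)$ holds iff $l$ is the first index with $s_l\neq g_l$ on $W$, and $s_l-g_l=\chi\circ\psi$ on $W$. So these tests sum to $1-\Lambda_g$. The total coefficient of $\Lambda_g$ is therefore
\[
1+\sum_{\emptyset\neq I\subseteq I^*}(-1)^{|I|}=0~.
\]

It remains to bound the sizes. Each condition added to $P$ concerns some $\psi_\iota(W)$, and is preserved when this group is replaced by a subgroup. It is thus a disjunction of at most $q^{e'^2}$ conditions of the form $\psi_\iota(W)\subseteq U'$. By \eqref{eq:dnf}, every $P$ has at most $t(J+1)q^{e'^2+e'k}\leq n$ terms. Each round multiplies the length of the list by at most $1+2^Jq^{e't}r2^t=2^{O(k^{13}\log^2k)}$. Hence $|\mathcal{T}_t|\leq2^{O(k^{17}\log^3k)}=R^{o(1)}$.
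\end{proof}

\subsubsection{The formula}

Let $G_1,\ldots,G_B$ be the following list of monotone DNFs. For each block it contains the tests of Lemma~\ref{lem:complete}, the same tests with $S$ replaced by the zero matrix, the function $\live$, and the functions $\one[I_j\geq i]$ for $j\in[k]$ and $i\in[i_0]$. It also contains one or more copies of the constant $1$, so that $B$ is a power of two. Then $B=R^{o(1)}$, and each $G_\alpha$ has at most $2n^2$ terms. Let
\[
H=\frac{w}{B}\sum_{\alpha\in[B]}G_\alpha~.
\]
On good inputs, $H$ does not depend on $S$. Put $H_b=H$ for a main block $b$, and $H_b=\theta$ for a helper block.

On a good input, we match the $i$-th crowded block to the $i$-th clean main block, for every $i$. Let $\match(a,b)$ indicate that the crowded block $a$ is matched to $b$. For a helper block let $h_b=\theta$. For a main block let
\begin{equation}
\label{eq:hb}
h_b=H+\Delta_b~,\qquad \Delta_b=(1-H)\sum_a\match(a,b)\,\kappa_aH_a(1-\sigma_a)~.
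\end{equation}
The next lemma realizes $h_b$ as a mixture of monotone DNFs.

\begin{lemma}
\label{lem:tables}
For every block $b$ there are monotone DNFs $F_{b,\beta}$, $\beta\in[R^{2k}]$, with at most $n^5$ terms each, such that:
\begin{enumerate}
\item On good inputs, $\theta\cdot\E_\beta F_{b,\beta}=h_b$ for every $S$.
\item Each $F_{b,\beta}$ is a fixed monotone combination of the $G_\alpha$, in which at most one $G_\alpha$ depends on $S$.
\item For a helper block, all $F_{b,\beta}$ are the constant $1$. For a main block, all but a $2w/\theta$ fraction are the constant $0$.
\end{enumerate}
\end{lemma}
\begin{proof}
We only need to treat a main block $b$. Let $Y_\alpha=1-G_\alpha$ and $Y_I=\prod_{\alpha\in I}Y_\alpha$. The \emph{norm} of a multilinear polynomial $\sum_Ic_IY_I$ is $\sum_I|c_I|$. It is submultiplicative when products are reduced using $Y_\alpha^2=Y_\alpha$. We first write $\Delta_b$, on good inputs, as a polynomial of norm $R^{-1+o(1)}$.

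\emph{The matching.} The function $\clean_a=\prod_j\one[I_j\geq i_0]$ has norm at most $2^k$, and $1-\live_a$ has norm $1$. For a set $A$ of at most $T$ blocks, the indicator that $A$ is the set of crowded blocks equals
\[
\sum_{A'\supseteq A,\ |A'|\leq T}(-1)^{|A'\setminus A|}\prod_{a\in A'}(\live_a-\clean_a)~.
\]
Given this event, a set $A''$ of $|A|\geq1$ main blocks is the set of the first $|A|$ clean main blocks iff
\[
\prod_{a\in A''}\clean_a\prod_{\substack{a\text{ main},\ a<\max A''\\ a\notin A\cup A''}}(1-\live_a)=1~.
\]
The pair $(A,A'')$ determines the matching. Summing over the appropriate pairs, we write $\match(a,b)$ with integer coefficients and norm at most $(2L+1)^{3T}2^{2(k+1)T}=2^{O(k^9)}=R^{o(1)}$.

\emph{The factor $\kappa_a$.} A matched block $a$ is not clean, so we may replace $\kappa_a$ by $\kappa_a-\clean_a$. We have
\[
\frac{I_j}{R}=\one[I_j\geq i_0]+\frac1R\big(1-\one[I_j\geq i_0]\big)\sum_{1\leq i<i_0}\one[I_j\geq i]~.
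\]
Hence $\kappa_a-\clean_a$ has norm at most $(2+2i_0/R)^k-2^k=R^{-1+o(1)}$.

\emph{The remaining factors.} The factor $1-\sigma_a$ is a single $Y_\alpha$. Inside $\Delta_b$ we replace $H$ by its value at $S=0$. This does not change it on good inputs, and expresses it with norm at most $2w$ through members of the list that do not depend on $S$.

Altogether, $\Delta_b=\sum_Ic_IY_I$ with $\sum_I|c_I|\leq R^{-1+o(1)}\leq w/B$. Each monomial involves at most one $G_\alpha$ that depends on $S$, and each $c_I$ is an integer multiple of $R^{-k}(w/B)^2$.

Now, for $I=\{\alpha_1,\ldots,\alpha_s\}$ we have
\begin{align*}
-Y_I&=-1+\bigvee_{\alpha\in I}G_\alpha~,\\
Y_I&=1-\sum_{\alpha\in I}G_\alpha+\sum_{i=2}^{s}G_{\alpha_i}\wedge(G_{\alpha_1}\vee\cdots\vee G_{\alpha_{i-1}})~.
\end{align*}
Indeed, if $c\geq1$ of these $G_\alpha$ hold, then the last sum equals $c-1$. In $H+\sum_Ic_IY_I$, use the first identity when $c_I<0$ and the second when $c_I>0$. Each $G_\alpha$, including the constant $1$, has coefficient $w/B$ in $H$, and loses at most $\sum_I|c_I|\leq w/B$. So $h_b$ is a \emph{nonnegative} combination of monotone DNFs, each with at most $B(2n^2)^2\leq n^5$ terms. The coefficients sum to at most $w+B\sum_I|c_I|\leq2w$.

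Assign a formula with coefficient $c$ to $cR^{2k}/\theta$ values of $\beta$. This number is an integer, since $R^k(w/B)^2$ is a power of two that exceeds $1$. Assign the constant $0$ to the remaining values.
\end{proof}

We parse a string $\by\in\{0,1\}^r$ as $v$ \emph{guard bits}, followed by indices $\rho_1,\ldots,\rho_k\in[R]$ and an index $\beta\in[R^{2k}]$. Write $S=(S_1,\ldots,S_k)$ with $S_j\in\Z_q^{r\times d}$. The formula $f_S$ is the disjunction of the following formulas, over all blocks $b$.
\begin{itemize}
\item For each $j\in[k]$, the conjunction of $\live_b$ with all variables in the $j$-th slice of $b$.
\item For each $c_1,\ldots,c_k\in\Z_q^r$ such that all guard bits of $\by=\round{c_1+\cdots+c_k}$ are $1$, and each $c'_1,\ldots,c'_k\in\Z_q^e$, the formula
\[
F_{b,\beta}\ \wedge\ \bigwedge_{j\in[k]}\ \bigwedge_{u:\ (S_ju,\,\varphi_{\rho_j}(u))\neq(c_j,c'_j)}z_{b,j,u}~.
\]
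Here $\rho_j$ and $\beta$ are read from $\by$, and $z_{b,j,u}$ is the variable with index $u$ in the $j$-th slice of $b$.
\end{itemize}
Since $q^{(r+e)k}\leq n$, this is a monotone DNF with at most $2L(kn+n^6)\leq n^7$ terms. The formulas of the first kind accept exactly the wild inputs. We say that block $b$ \emph{fires} if one of its formulas of the second kind holds.

A block that is not live never fires. Consider a live block of a non-wild input, and any \emph{base point} $\ba_b\in Z_1\times\cdots\times Z_k$. Its \emph{coin} is $\by_b=\round{S\ba_b}$. The block fires iff
\begin{equation}
\label{eq:fire}
\sigma_b=1,\qquad\text{all guard bits are }1,\qquad\varphi_{\rho_j}(W_j)=0\text{ for all }j,\qquad F_{b,\beta}=1,
\end{equation}
where the guard bits and the indices are read from $\by_b$.

From here on we fix a good input, which we call the \emph{template}. We consider the inputs obtained from it by translating the zero sets in its live blocks. Translations move the base points and preserve all difference groups. They therefore preserve all $G_\alpha$ and all $F_{b,\beta}$. So \eqref{eq:fire} is a condition on the pair $(S,\by_b)$ alone, and we may treat the coins as free variables. We write $f(S,\vec{\by})$ for the resulting label, where $\vec{\by}=(\by_b)_{b\text{ live}}$.

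\begin{lemma}
\label{lem:public}
For every $S$, if $\vec{\by}$ is uniform then
\[
\Pr[f(S,\vec{\by})=0]=\pi:=\prod_{b\text{ live}}(1-\kappa_bH_b)~.
\]
The number $\pi$ does not depend on $S$, and $\frac12\leq\pi\leq1-\theta$.
\end{lemma}
\begin{proof}
By \eqref{eq:fire} and Lemma~\ref{lem:tables}, the live blocks fire independently, with probabilities $\sigma_b\kappa_bh_b$. For an unmatched clean block this probability is $H_b=\kappa_bH_b$. Let $a$ be a crowded block that is matched to $b$. Then $h_a=H_a$, and by \eqref{eq:hb} the probability that neither block fires is
\[
(1-\sigma_a\kappa_aH_a)\cdot(1-H)\big(1-(1-\sigma_a)\kappa_aH_a\big)=(1-\kappa_aH_a)(1-H)~,
\]
for both values of $\sigma_a$. The bounds on $\pi$ hold because there are at most $5\mu$ live blocks, each factor is at least $1-\theta$, and some helper block is clean.
\end{proof}

\subsubsection{Planting coins}

Let $\Gamma$ be the group of keys that annihilate $W^b$ for every live $b$. Its index is at most $2^{rt}$. A \emph{condition} is either the empty set or a coset of a group of keys that contains $\Gamma$. Conditions are closed under intersection. We write $\one_E$ for $\one[S\in E]$.

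On the template, the set of keys that satisfy a test is a condition. By Lemma~\ref{lem:tables}(2) and \eqref{eq:fire}, so is
\[
E_{b,\by}=\{S:\text{block }b\text{ fires when its coin is }\by\}~.
\]

Let $m$ be the number of clean helper blocks, so that $rt\leq m\leq2\mu$. For every nonempty condition $E$ we fix a chain of conditions $\Z_q^{r\times D}=C_0\supseteq C_1\supseteq\cdots\supseteq C_m=E$, in which each step has index $1$ or $2$. The \emph{pieces} $E_i=C_{i-1}\setminus C_i$, $i\in[m]$, are conditions, and they partition the complement of $E$.

A \emph{kernel} is a measure on coins that depends on $S$. A \emph{rule} for a single bit is given by nonempty conditions $C'\subseteq C$, where $C'$ has index at most $2$ in $C$, and two bits $c,c'$. It sets the bit to $c$ if $S\in C'$, to $c'$ if $S\in C\setminus C'$, and to a uniform value if $S\notin C$. Constants are rules, and so is ``$c$ if $S\in C$, and uniform otherwise''. When $C$ is empty, the latter is a mixture of constants.

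An \emph{elementary} kernel draws the bits independently, each by its own rule. A kernel is \emph{plantable} if it is a nonnegative combination of elementary kernels, with coefficients that do not depend on $S$. In particular, every nonnegative measure that does not depend on $S$ is plantable.

\begin{lemma}
\label{lem:plant}
Given an elementary kernel $\nu$, one can generate base points $(\ba_b)_{b\text{ live}}$ in time $\poly(n)$, using non-adaptive queries, such that the following hold up to statistical distance $2^{-D-2}$. With the real oracle and a key $S$ that is onto, the base points have density proportional to $\nu_S\big((\round{S\ba_b})_b\big)$. With the ideal oracle they are uniform.
\end{lemma}
\begin{proof}
We treat each block separately. Consider the rule $(C',C,c,c')$ for bit $i$. Let $\ell_1,\ldots,\ell_s$ be affine forms whose common zero set is $C$. If $C'\neq C$ and $c\neq c'$, let $\ell_0$ be an affine form that equals $0$ on $C'$ and $q/2$ on $C\setminus C'$. It exists because homomorphisms extend. Otherwise let $\ell_0=0$. Set
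\[
\Phi_i=\ell_0+\gamma_1\ell_1+\cdots+\gamma_s\ell_s~,
\]
with fresh uniform $\gamma_1,\ldots,\gamma_s\in\Z_q$. Query $\Phi=(\Phi_1,\ldots,\Phi_r)$, and receive $(\ba,\mathbf{o})$. Accept $\ba$ if every $o_i$ equals the bit $c$ of its rule.

Fix $S$ and $\ba$, and let $\by=\round{S\ba}$. If $S\in C'$ then $o_i=c$ iff $y_i=c$. If $S\in C\setminus C'$ then $o_i=c$ iff $y_i=c'$. If $S\notin C$ then $\sum_j\gamma_j\ell_j(S)$ is uniform on a nonzero subgroup of $\Z_q$. Such a subgroup contains $q/2$, so $o_i$ is uniform. Hence $\ba$ is accepted with exactly the probability that the rules assign to $\by$.

If $S$ is onto then $\by$ is uniform, and a trial succeeds with probability $2^{-r}$. With the ideal oracle a trial succeeds with probability $2^{-r}$, independently of $\ba$. Make $2D\cdot2^r\leq n$ trials, and take the first accepted vector. Some block has no accepted vector with probability at most $5\mu e^{-2D}\leq2^{-D-2}$.
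\end{proof}

Let $\cu$ be the uniform distribution on $\vec{\by}$. For $\ell\in\{0,1\}$, let $\tau_\ell$ be the kernel obtained by restricting $\cu$ to $\{\vec{\by}:f(S,\vec{\by})=\ell\}$. By Lemma~\ref{lem:public}, $\tau_0$ has mass $\pi$ and $\tau_1$ has mass $1-\pi$, for every $S$. We show that both are plantable. In both proofs, an elementary kernel can be drawn from the resulting combination in time $\poly(n)$.

\begin{lemma}
\label{lem:zero}
The kernel $\tau_0$ is plantable.
\end{lemma}
\begin{proof}
Given that no block fires, the coins are independent. So it suffices to consider one live block $b$ and the kernel
\[
\nu=\alpha(S)\sum_{\by\in\{0,1\}^r}(1-\one_{E_{b,\by}})\,\delta_{\by}~,\qquad\alpha(S)=\frac{1}{1-\sigma_b\kappa_bh_b}\in[1,1+2\theta]~,
\]
where $\delta_\by$ is a unit mass at $\by$. The mass of $\nu$ is $2^r$ for every $S$. By \eqref{eq:hb}, $\alpha$ depends on $S$ only through a single $\sigma_a$, that is, through $\one_C$ for a single condition $C$.

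Let $A$ be the set of the $\theta2^r$ coins whose guard bits are all $1$. Coins outside $A$ never fire. We first match $\nu$ on $A$, and then correct the difference outside $A$.

\emph{The coins in $A$.} For $\by\in A$ and $i\in[v/2]$, let $K_{\by,i}$ be the kernel that copies $\by$, except for two independently drawn guard bits:
\begin{itemize}
\item Bit $2i-1$ is $0$ if $S\in E_{b,\by}$, and is uniform otherwise.
\item Bit $2i$ is $1$ with probability $\alpha(S)/2$.
\end{itemize}
The second bit is a mixture of rules. Indeed, the two values of $\alpha/2$ lie in $[\frac12,\frac12+\theta]$. If they differ by $\eta$, we use with probability $2\eta$ a rule that is constant on $C$ and uniform elsewhere, and otherwise we use a suitably biased constant. So $\nu_0=\frac8v\sum_{\by\in A}\sum_{i}K_{\by,i}$ is plantable. Its mass at $\by\in A$ is $4\cdot\frac12(1-\one_{E_{b,\by}})\cdot\frac{\alpha}{2}$, which agrees with $\nu$.

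Let $\nu_1$ be the counting measure on the complement of $A$, and let $\xi=\nu-\nu_0-\nu_1$. Then $\xi$ vanishes on $A$, and has total mass $-3\theta2^r$ for every $S$. Expand $\xi$ as a sum of terms $c\,\one_E\,\delta_{\by'}$, where $c$ is a real number, $E$ is a condition and $\by'\notin A$. The factor $\alpha-1$ contributes at most $4\theta$ to $\sum|c|$ at each point. Each $K_{\by,i}$ contributes at most $8/v$ at each of three points, and distinct pairs $(\by,i)$ use distinct points. Hence $\sum|c|$ is at most $4\theta+8/v$ at each point, and at most $16\theta2^r$ in total.

\emph{The coins outside $A$.} Let $\cu_0$ be the uniform distribution on the coins whose first guard bit is $0$. For $\by'\notin A$, let $\by''$ be $\by'$ with its first guard bit set to $0$. We claim that for every nonempty condition $E$ and both signs, the kernel
\begin{equation}
\label{eq:absorb}
\pm\one_E\,(\delta_{\by'}-\cu_0)+\delta_{\by'}+2\delta_{\by''}+m\,\cu_0
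\end{equation}
is plantable. First, $\pm\one_E(\delta_{\by'}-\delta_{\by''})+\delta_{\by'}+\delta_{\by''}$ is twice an elementary kernel, in which only the first bit may depend on $S$. Second, $\one_E(\delta_{\by''}-\cu_0)+\cu_0$ is elementary. Third, using the pieces of $E$,
\[
-\one_E(\delta_{\by''}-\cu_0)+\delta_{\by''}+(m-1)\,\cu_0=\sum_{i\in[m]}\big(\one_{E_i}(\delta_{\by''}-\cu_0)+\cu_0\big)~.
\]
Adding the first kernel to the second or to the third gives \eqref{eq:absorb}, up to a nonnegative measure that does not depend on $S$. This proves the claim.

Since the mass of $\xi$ is $-3\theta2^r$, we have $\xi=\sum c\,\one_E(\delta_{\by'}-\cu_0)-3\theta2^r\cu_0$. By the claim, $\xi+\zeta$ is plantable, where
\[
\zeta=\sum|c|\,(\delta_{\by'}+2\delta_{\by''}+m\,\cu_0)+3\theta2^r\cu_0~.
\]
The measure $\zeta$ does not depend on $S$ and vanishes on $A$. Its mass at any point is at most $5(4\theta+8/v)+32m\theta+6\theta<1$. So $\nu_1-\zeta$ is nonnegative, and $\nu=\nu_0+(\xi+\zeta)+(\nu_1-\zeta)$ is plantable. This decomposition has $\poly(2^r,m)\leq\poly(n)$ members.
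\end{proof}

For the label $1$ we face a different difficulty. A coin that fires for some keys does not fire for others, and for these keys another block must fire in its place. This is the purpose of the helper blocks.

\begin{lemma}
\label{lem:one}
The kernel $\tau_1$ is plantable.
\end{lemma}
\begin{proof}
In this proof, a \emph{helper} is one of the $m$ clean helper blocks, and $O$ is the set of all other live blocks. A helper fires iff its guard bits are all $1$, regardless of $S$. Let $\cu_+$ be the restriction of $\cu$ to the event that some helper fires. Let $\mathcal{N}$ be the uniform distribution on the helpers' coins, conditioned on no helper firing.

\emph{Decomposing $\tau_1$.} For $b\in O$ and a coin $\by$, partition the keys as follows. If $E_{b,\by}$ is empty, there is a single part. Otherwise the parts are $E_{b,\by}$ and its $m$ pieces. An \emph{atom} is a choice of a coin $\by_b$ and a part for every $b\in O$, such that at least one block chooses the part $E_{b,\by_b}$. Let $E$ be the intersection of the chosen parts, and let $\delta$ be a unit mass at the chosen coins. With $\omega=(1-\theta)^m2^{-r|O|}$, we have
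\begin{equation}
\label{eq:tau1}
\tau_1=\cu_++\omega\sum_{\text{atoms}}\one_E\,(\mathcal{N}\otimes\delta)~.
\end{equation}
Comparing masses, we see that $\pi'=\omega\sum_{\text{atoms}}\one_E$ does not depend on $S$.

Let $\Omega=\omega\cdot\#\text{atoms}$, so that $\Omega\geq\pi'$. Let $\eta_b$ be the fraction of coins $\by$ with $E_{b,\by}\neq\emptyset$. For a main block, $\eta_b\leq2w$ by Lemma~\ref{lem:tables}(3). For a crowded helper block, $\eta_b\leq\kappa_b\leq i_0/R$. Hence $\sum_{b\in O}\eta_b\leq7\mu w$, and
\begin{equation}
\label{eq:omega}
(m+1)\Omega\leq(m+1)\Big(\prod_{b\in O}(1+m\eta_b)-1\Big)\leq(m+1)\cdot14m\mu w\leq\theta/2~.
\end{equation}

\emph{One atom.} Number the helpers from $1$ to $m$. Let $V_i$ be $\cu$ conditioned on helper $i$ firing, and let $V=\frac1m\sum_iV_i$. We claim that for every atom, the kernel
\begin{equation}
\label{eq:atom}
\one_E\,(\mathcal{N}\otimes\delta-V)+(m+1)V
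\end{equation}
is plantable. This is clear if $E$ is empty. Otherwise, take the chain $C_0\supseteq\cdots\supseteq C_m=E$ and the pieces $E_i$.

Let $Q_i$ be $\cu$ conditioned on helper $i$ being the first helper that fires. Define a kernel $K_0$ as follows. Helper $i$ gets a uniform non-firing coin if $S\in C_i$, a uniform firing coin if $S\in E_i$, and a uniform coin if $S\notin C_{i-1}$. The blocks in $O$ get the coins of the atom if $S\in E$, and uniform coins otherwise. This is a mixture of elementary kernels, and
\[
K_0=\one_E\,(\mathcal{N}\otimes\delta)+\sum_{i\in[m]}\one_{E_i}Q_i~.
\]
Since $(1-\theta)^m\geq\frac12$, the measure $2V_i-Q_i$ is a probability distribution. Under both $2V_i-Q_i$ and $V_i$, the coin of helper $i$ is a uniform firing coin that is independent of the other coins. Under $V_i$ the other coins are uniform. Therefore,
\[
K_i=\one_{E_i}(2V_i-Q_i)+(1-\one_{E_i})V_i
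\]
is also a mixture of elementary kernels. Summing, we get
\[
K_0+\sum_{i\in[m]}K_i=\one_E\,(\mathcal{N}\otimes\delta)+\sum_{i\in[m]}\one_{E_i}V_i+mV~.
\]
Average this identity over the $m$ cyclic shifts of the numbering of the helpers. The middle sum becomes $(1-\one_E)V$, and we obtain \eqref{eq:atom}.

\emph{All atoms.} By \eqref{eq:tau1}, $\tau_1$ equals $\omega$ times the sum of the kernels \eqref{eq:atom}, plus the remainder
\[
\cu_+-\big((m+1)\Omega-\pi'\big)V~.
\]
The remainder does not depend on $S$. Since $V\leq\cu_+/\theta$, \eqref{eq:omega} shows that it lies between $\frac12\cu_+$ and $\cu_+$. So $\tau_1$ is plantable.

The atoms are too many to list, but this is not needed. They form a product set with a product subset removed, so they can be counted and sampled block by block. Each kernel \eqref{eq:atom} has mass $m+1$. The remainder and the distributions $2V_i-Q_i$ can be sampled by rejection.
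\end{proof}

\subsubsection{The sampler}

The lists of tests and the tables of Lemma~\ref{lem:tables} are described without reference to the value of $S$, and can be computed in time $\poly(n)$. The sampler draws $\bz^\circ\sim\cd$. If $\bz^\circ$ is not good, it outputs $(\bz^\circ,1)$. Otherwise it uses $\bz^\circ$ as the template and proceeds as follows.
\begin{enumerate}
\item It computes $\pi$, using $S=0$. It draws a label $\ell$, which is $0$ with probability $\pi$.
\item It draws an elementary kernel from the decomposition of $\tau_\ell$, with probability proportional to its coefficient. It generates base points $\ba_b$ for this kernel using Lemma~\ref{lem:plant}.
\item In each live block $b$, it translates each zero set so that its first element moves to the corresponding part of $\ba_b$. It outputs the resulting input $\bz$, with the label $\ell$.
\end{enumerate}
All queries are determined before any answer is read. The internal random choices can be made with total error at most $2^{-D-2}$ in time $\poly(n)$.

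\emph{The real oracle.} The distribution $\cd$ is invariant under translations of slices, and translations preserve the set of live blocks and the property of being good. So Step~3 with \emph{uniform} base points would produce $\bz\sim\cd$. Let $S$ be onto, so that uniform base points give uniform coins. Given a good template, the pair $\big((\ba_b)_b,\ell\big)$ that the sampler produces has density $\one[f(S,\vec{\by})=\ell]$ with respect to uniform base points. That is, the base points are uniform and $\ell=f_S(\bz)$. On wild inputs the label $1$ is correct. Adding the errors from Lemmas~\ref{lem:good} and~\ref{lem:plant} and from the internal choices, we get statistical distance at most $2^{-D}$.

\emph{The ideal oracle.} Given a good template, the base points are uniform for both labels, so $\bz$ is independent of $\ell$. By Lemma~\ref{lem:public}, each label has probability at least $\theta$. By Lemma~\ref{lem:good}, every function $h$ therefore errs with probability at least $\theta/n-2^{-D}\geq n^{-2}$. \qed

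\end{document}
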